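# A SHORT CONVERGENCE PROOF FOR A NELDER-MEAD BARRIER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof of the main convergence theorem for Price's Nelder Mead barrier method is given. The theorem concerns subsequences on which the barrier parameter is reduced and the frame centres, multiplier estimates and positive bases converge. It states that the limit is a KKT point if the method's parameter rules hold, the constraints are locally Lipschitz, and the objective and active constraints are strictly differentiable there. The proof uses the mean value theorem in one variable and a single passage to the limit. No second derivatives or remainder estimates are needed.

*2020 Mathematics Subject Classification.* Primary: 65K05.

*Key words and phrases.* Direct search, barrier function, frames, positive basis, KKT conditions.

## 1. Introduction

This paper simplifies the convergence theory of a derivative free method of Price [10] for the problem

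$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad i=1,\dots,q. \tag{1}$$

The method applies a convergent variant [11] of the Nelder Mead algorithm [9] to a sequence of barrier functions [7]. Work on each barrier function stops at a quasi-minimal frame [5], which is a set of points surrounding a centre, none of them much lower than that centre. The main result of [10] is its Theorem 4.3. Under the conditions summarized in the abstract, it shows that limits of frame centres and multiplier estimates satisfy the Karush-Kuhn-Tucker (KKT) conditions.

The difficulty is that the barrier function changes from frame to frame, while the centres may approach its singularities. In [10] each barrier term is expanded to second order. The second derivative is bounded at an intermediate point, and the remainder is shown to be $O(h^{3/2})$, where $h$ is the frame size. The result is rewritten using the Lagrangian, and the multiplier estimates are exchanged for their limits at the cost of another error term. Finally a separate theorem on frames for a fixed function is applied.

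Other direct search barrier methods have been analysed since. Brilli, Liuzzi and Lucidi [3] and Brilli, Custódio, Liuzzi and Silva [2] obtain KKT points for continuously differentiable problems under the Mangasarian-Fromovitz condition [8]. The mean value theorem is applied in [3] to the whole barrier function along segments in $\mathbb R^n$. This needs derivatives along each segment, and needs the segment to be strictly feasible. Neither is assumed in [10]. The work closest in spirit to the present proof is that of Audet et al. [1], who establish Clarke stationarity for a mesh adaptive method with a single aggregated logarithmic barrier. Their Proposition 3.6 avoids a remainder term by means of the one-sided bound $\log t\le t-1$.

Herein the mean value theorem is applied only to the scalar barrier term, between two constraint *values*. The change in the barrier function across a frame is then exactly the change in a Lagrangian, whose multipliers are the usual estimates times factors tending to one. The theorem follows on dividing by $h$ and taking a limit. This replaces all of the steps from [10] listed above.

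The next section describes the method. Section 3 proves the theorem without using any result from [10], and then discusses its hypotheses. Section 4 concludes.

## 2. The Barrier Algorithm

The method and assumptions in this section are those of [10]. Let $F$ be the feasible region of (1), and let $\Omega=\{x: c_i(x)<0,\ i=1,\dots,q\}$. Iteration $m$ uses a barrier parameter $w_m>0$ and the function

$$B_m(x)=f(x)+w_m\sum_{i=1}^q P(c_i(x)),\qquad x\in\Omega, \tag{2}$$

with $B_m=\infty$ outside $\Omega$. For $t<0$ the barrier term and its derivative are

$$P(t)=\log\left(1+\frac{r}{|t|}\right)\quad\text{and}\quad P'(t)=\frac{r}{|t|\,(r+|t|)}, \tag{3}$$

and both are positive. The constant $r>0$ may differ between constraints without affecting anything below.

### 2.1. Frames

A minimal positive basis [6] is a set $V_+=\{v_1,\dots,v_{n+1}\}$ whose non-negative combinations fill $\mathbb R^n$. It satisfies

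$$g^Tv_j\ge 0\quad\forall j\qquad\Longrightarrow\qquad g=0, \tag{4}$$

because writing $-g=\sum_j\eta_jv_j$ with $\eta_j\ge0$ gives $-\|g\|^2=\sum_j\eta_j\,g^Tv_j\ge0$.

The frame $\Phi^{(m)}$ with centre $z_m$, size $h_m>0$ and positive basis $V_+^{(m)}$ consists of the $n+1$ points $z_m+h_mv_j^{(m)}$. It is *quasi-minimal*, with tolerance $\epsilon_m>0$, if

$$B_m\big(z_m+h_mv_j^{(m)}\big)-B_m(z_m)\ge-\epsilon_m\qquad\forall j=1,\dots,n+1. \tag{5}$$

Positive bases are ordered, and their limits are taken member by member.

**Assumption 1.** The vectors $v_j^{(m)}$ are uniformly bounded, and every subsequential limit of $\{V_+^{(m)}\}$ is a positive basis.

### 2.2. The Outer Iteration

**Algorithm 1.**

1. Select $z_0\in\Omega$ and positive $h_1,\epsilon_1,w_1$. Set $m=1$.
2. Run the Nelder Mead sub-algorithm on $B_m$ from a polytope with $z_{m-1}$ as a vertex. This gives a quasi-minimal frame $\Phi^{(m)}$ with $B_m(z_m)\le B_m(z_{m-1})$.
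3. Select positive $h_{m+1},\epsilon_{m+1},w_{m+1}$, increase $m$ by one, and return to step 2.

By induction every $B_m(z_m)$ is finite, so every centre lies in $\Omega$. The workings of the sub-algorithm play no part in the main theorem.

**Assumption 2.** $h_m\to0$ and $\epsilon_m/h_m\to0$.

### 2.3. Reducing $w$

Let $D_i^{(m)}=\max\{|c_i(x)-c_i(z_m)|:x\in\Phi^{(m)}\}$, and fix $W>0$. Step 3 reduces $w$ when

$$w_m\sum_{i=1}^q\left(\frac{D_i^{(m)}}{c_i(z_m)}\right)^2\le Wh_m^{3/2}, \tag{6}$$

and otherwise leaves it unchanged.

**Assumption 3.**

(a) If $w$ is reduced infinitely often, then $w_m\to0$.

(b) There is a $K_w>0$ with $w_m\ge K_wh_m$ for all $m$.

## 3. Convergence Results

The problem dependent conditions are as follows. Differentiability is imposed separately, and only at the limit point being examined.

**Assumption 4.**

(a) The sequence $\{z_m\}$ is bounded.

(b) On $F$, the objective is continuous and has a finite lower bound $f_{\min}$.

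(c) Each $c_i$ is locally Lipschitz.

### 3.1. Gradients and Multipliers

As in [10] (see also [4]), a function $\psi$ is *strictly differentiable* at $z^*\in\overline\Omega$ if there is a vector $\nabla\psi(z^*)$ such that

$$\psi(y)-\psi(x)=\nabla\psi(z^*)^T(y-x)+o(\|y-x\|)\quad\text{as } x,y\to z^* \text{ within }\Omega.$$

The multiplier estimates are

$$\zeta_i^{(m)}=-w_mP'(c_i(z_m))<0. \tag{7}$$

Let $A=\{i:c_i(z^*)=0\}$ be the active set at $z^*$. With the sign convention of (7), the pair $(z^*,\zeta^*)$ is a *KKT point* if $c(z^*)\le0$, $\zeta^*\le0$, $\zeta_i^*=0$ for all $i\notin A$, and the vector

$$g=\nabla f(z^*)-\sum_{i\in A}\zeta_i^*\,\nabla c_i(z^*) \tag{8}$$

is zero.

### 3.2. The Main Convergence Result

The following is Theorem 4.3 of [10], with the hypotheses that are not needed left out.

**Theorem 3.1.** *Let Assumptions 2, 3 and 4(c) hold, and let $\mathbb M$ be an infinite set of iterations at which (6) holds. Suppose that, as $m\to\infty$ in $\mathbb M$, the sequences $\{z_m\}$, $\{\zeta^{(m)}\}$ and $\{V_+^{(m)}\}$ converge to $z^*$, $\zeta^*$ and a positive basis $\{v_1^*,\dots,v_{n+1}^*\}$. If $f$ and the constraints active at $z^*$ are strictly differentiable at $z^*$, then $(z^*,\zeta^*)$ is a KKT point of (1).*

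*Proof.* All limits are over $\mathbb M$. Since $c(z_m)<0$ and $\zeta^{(m)}<0$, we have $c(z^*)\le0$ and $\zeta^*\le0$. The parameter $w$ is reduced at each $m\in\mathbb M$, so $w_m\to0$ by Assumption 3(a). For $i\notin A$ the factor $P'(c_i(z_m))$ in (7) has a finite limit, and hence $\zeta_i^{(m)}\to0$. It remains to show $g=0$.

Fix $j$, put $x_m=z_m+h_mv_j^{(m)}$, and write $\Delta\psi=\psi(x_m)-\psi(z_m)$. By (6) and Assumptions 3(b) and 2,

$$\left(\frac{c_i(x_m)}{c_i(z_m)}-1\right)^2\le\frac{Wh_m^{3/2}}{w_m}\le\frac{W\sqrt{h_m}}{K_w}\to0. \tag{9}$$

So $x_m\in\Omega$ for large $m$. For such $m$ the mean value theorem, applied to $P$, gives a number $t_i^{(m)}$ between $c_i(z_m)$ and $c_i(x_m)$ with

$$P(c_i(x_m))-P(c_i(z_m))=P'\big(t_i^{(m)}\big)\,\Delta c_i.$$

By (3),

$$\rho_i^{(m)}:=\frac{P'\big(t_i^{(m)}\big)}{P'(c_i(z_m))}=\frac{|c_i(z_m)|}{|t_i^{(m)}|}\cdot\frac{r+|c_i(z_m)|}{r+|t_i^{(m)}|}\to1, \tag{10}$$

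since the first factor tends to $1$ by (9), and the second lies between the first and $1$. In this notation, quasi-minimality (5) is precisely

$$\frac{\Delta f}{h_m}-\sum_{i=1}^q\rho_i^{(m)}\zeta_i^{(m)}\,\frac{\Delta c_i}{h_m}\ \ge\ -\frac{\epsilon_m}{h_m}. \tag{11}$$

Now let $m\to\infty$. Strict differentiability gives $\Delta\psi/h_m\to\nabla\psi(z^*)^Tv_j^*$ when $\psi$ is $f$ or an active constraint. Each term with $i\notin A$ vanishes, because $\zeta_i^{(m)}\to0$ and $\Delta c_i/h_m$ is bounded by Assumption 4(c). The right hand side tends to zero by Assumption 2. Thus $g^Tv_j^*\ge0$. This holds for every $j$, so $g=0$ by (4). $\square$

### 3.3. Remarks on the Proof

The estimate (9) and the use of (4) are common to this proof and that of [10]. The saving comes from placing the error in the factors $\rho_i^{(m)}$. An additive remainder must be shown to be $o(h_m)$, whereas these factors need only tend to one, at any rate whatever.

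Consequently the particular form of (6), and Assumption 3(b), matter only through the limit $c_i(x_m)/c_i(z_m)\to1$. For instance, the test $h_m\le\min_i c_i(z_m)^2$, which is of the type used in [1, 2, 3], could replace both. Indeed it gives $|\Delta c_i|/|c_i(z_m)|=O(\sqrt{h_m})$ by Assumption 4(c).

Likewise the formula for $P$ is needed only in (10). For the classical barrier terms $-\log|t|$ and $1/|t|$, the ratio $\rho_i^{(m)}$ is the first factor in (10) and its square respectively. Theorem 3.1 therefore holds for these barriers too.

### 3.4. Remarks on the Existence of $\mathbb M$

Theorem 3.1 takes the set $\mathbb M$ as given. For completeness, this subsection shows when such a set exists. The arguments follow those of [10, Section 4], and are not used in the proof above.

The active gradients at $z^*$ are *positively independent* if no non-trivial non-negative combination of them is zero. This is the dual form of the Mangasarian-Fromovitz condition. It is weaker than the linear independence assumed in [10, Theorem 4.4].

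**Theorem 3.2.** *Let the hypotheses of Theorem 3.1 hold, except for the convergence of $\{\zeta^{(m)}\}$. If the active gradients at $z^*$ are positively independent, then $\{\zeta^{(m)}\}_{m\in\mathbb M}$ is bounded.*

*Proof.* Convergence of $\{\zeta^{(m)}\}$ was not used to obtain (10), (11), or the limits $\zeta_i^{(m)}\to0$ for $i\notin A$. Suppose that $\|\zeta^{(m)}\|\to\infty$ on a subsequence, refined so that $-\zeta^{(m)}/\|\zeta^{(m)}\|\to\eta$. Then $\eta\ge0$, $\|\eta\|=1$, and $\eta_i=0$ for $i\notin A$. Dividing (11) by $\|\zeta^{(m)}\|$ and taking limits gives

$$\Big(\sum_{i\in A}\eta_i\nabla c_i(z^*)\Big)^Tv_j^*\ge0\qquad\forall j.$$

By (4) the sum is zero, which contradicts positive independence. $\square$

The next result needs one fact about the sub-algorithm [10, Algorithm 2]. It maintains a polytope with $n+1$ vertices, and by construction each of its passes does one of three things:

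(i) it replaces the highest vertex by a point with a finite $B_m$ value that is lower by more than $\epsilon_m$, and keeps the other vertices;

(ii) it forms a polytope whose least $B_m$ value is lower than before by more than $\epsilon_m$; or

(iii) it stops with a quasi-minimal frame about the lowest vertex.

**Proposition 1.** *Under Assumptions 1–4, every execution of step 2 terminates, and (6) holds for infinitely many $m$.*

*Proof.* The least vertex value is finite and never rises, and $B_m\ge f_{\min}$. Hence (ii) occurs finitely often. Thereafter at most $n$ passes of type (i) remove an infinite value. Every other such pass lowers the finite sum of the vertex values by more than $\epsilon_m$. This sum is bounded below, so (iii) eventually occurs.

Now suppose (6) fails for all $m\ge J$. Then $B_m=B_J$ for these $m$, and

$$f_{\min}+w_JP(c_i(z_m))\le B_J(z_m)\le B_J(z_J).$$

So each $c_i(z_m)$ is bounded away from zero. The frames and their centres lie in one compact set, on which each $c_i$ is Lipschitz, and so $D_i^{(m)}=O(h_m)$. The left side of (6) is then $O(h_m^2)$. Thus (6) holds for large $m$, a contradiction. $\square$

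**Corollary 1.** *Under Assumptions 1–4, the centres $z_m$ at which (6) holds have a limit point. Let $z^*$ be any such limit point at which $f$ and the active constraints are strictly differentiable, with positively independent active gradients. Then $(z^*,\zeta^*)$ is a KKT point for some $\zeta^*$.*

*Proof.* A limit point exists by Proposition 1 and Assumption 4(a). Take a subsequence of these centres converging to $z^*$. Refine it so that the positive bases converge (Assumption 1) and the multiplier estimates converge (Theorem 3.2). Theorem 3.1 now applies. $\square$

## 4. Conclusion

The main convergence theorem of [10] has been proved, with no added hypotheses, by taking a limit in the single inequality (11). The argument rests on the fact that each constraint varies across a frame by a vanishing fraction of its value at the centre. The same inequality bounds the multiplier estimates when the active gradients are positively independent.
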